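# Acceleration with a Weak Gradient Correction: Sharp Smoothness Thresholds and a Logarithmic Loss at Nesterov's Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient method with a constant stepsize, momentum $k/(k+r+1)$ for $r\ge2$, and a gradient correction of relative size $\beta$. The method is known to accelerate for $\beta>1/2$, whereas its high-resolution ODE accelerates for all $\beta\ge0$. Fu and Tan (2023) left this gap open. For $0\le\beta<1/2$, we determine how much smoothness is needed to close it. Consider convex functions in arbitrary dimension, with fixed bounds on the gradient's Lipschitz constant, the Hölder seminorm of order $p\in(2,4]$, and the initial distance to a minimizer. With the best constant stepsize, the worst-case objective gap after $N$ iterations has order $N^{1-p}$ if $p<3$, order $N^{-2}\log N$ if $p=3$ and $r=2$, and order $N^{-2}$ otherwise. In particular, at Nesterov's momentum $k/(k+3)$, even a Lipschitz Hessian does not restore the accelerated rate. For $p<3$, every stepsize leads to exponential divergence on some function of six variables.

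**Key words and phrases.** Convex optimization; Gradient correction; High-resolution ODE; Lower bounds; Lyapunov analysis.

## 1 Introduction

The accelerated method of Nesterov (1983) adds two terms to gradient descent: a momentum and a gradient correction. The role of the momentum is well described by an ordinary differential equation (ODE) (Su et al., 2016). The role of the correction is less clear. The discrete analyses of Shi et al. (2022) and Fu and Tan (2023) require its relative size $\beta$ to exceed $1/2$. Yet the high-resolution ODE, which was designed to retain the correction, has the accelerated rate for every $\beta\ge0$ and every twice continuously differentiable convex objective. Fu and Tan (2023, Section 4.2) state this mismatch as an open question, following Shi et al. (2022, Section 5.1).

Several obstructions are now known. For constant momentum and strongly convex objectives, the heavy-ball method ($\beta=0$) can cycle (Lessard et al., 2016) and cannot accelerate (Goujaud et al., 2023). In the same setting, Pasechnyuk-Vilensky and Takáč (2026) show that an extrapolation of at least half a step is asymptotically necessary. For general convex objectives, Ma and Zhang (2026) rule out Nesterov's rate for all heavy-ball schedules with nonnegative stepsizes and momenta in $[0,1)$.

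These results do not tell us whether the ODE becomes a correct guide on smoother objectives. The functions of Ma and Zhang have discontinuous Hessians. Cycles can be smoothed and then dilated to meet any bound on higher derivatives (Goujaud et al., 2023; Liu et al., 2026), but dilation moves the initial point away from the minimizer. When the initial error is bounded, smoothness does help: Orvieto (2026) proves that constant-momentum heavy ball halves the error in $O(\kappa^{3/4})$ iterations on strongly convex functions with condition number $\kappa$ and a Lipschitz Hessian.

We fix both the smoothness bounds and the initial distance, and treat the whole range $0\le\beta<1/2$ with constant stepsizes. Our contributions are as follows.

- If the Hessian is only Hölder continuous with exponent below one, then every stepsize leads to exponential divergence on some admissible function on $\mathbb R^6$, from the standard initialization (Theorem 1).
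- At Nesterov's momentum $k/(k+3)$, a Lipschitz Hessian is not enough either. Every fixed stepsize loses a power of $N$ in the worst case (Theorem 2). This is our main construction.
- We prove matching upper bounds (Theorem 3). They give the order of the best worst-case rate for every $r\ge2$ and every smoothness order $p\in(2,4]$ (Corollary 1).

Section 4 outlines the arguments, and the Supplement contains the proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced norm of a multilinear form, and $\|\cdot\|_1$ for the $\ell^1$ norm. Let $p=j+\nu$ with $j\in\{2,3\}$ and $0<\nu\le1$. For $L,M>0$, the class $\mathcal H^p_{L,M}$ consists of the convex $C^j$ functions, on any $\mathbb R^n$, that have a minimizer and satisfy
$$\|\nabla^2f(x)\|\le L,\qquad \|D^jf(x)-D^jf(y)\|\le M\|x-y\|^\nu .$$
Thus $p=3$ means a Lipschitz Hessian. Given $R>0$, a pair $(f,x_0)$ is *admissible* if $f\in\mathcal H^p_{L,M}$ and $\|x_0-x^*\|\le R$ for some minimizer $x^*$. Put $f^*=f(x^*)$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $(r,\beta,p)$.

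## 2 Acceleration with a weak gradient correction

### 2.1 Review of the algorithm and its ODE

We consider the sub-class for which Fu and Tan (2023, Section 4.2) compare algorithms with ODEs. Their ratio $\beta/\gamma$ is our $\beta$. With $\sigma_k=k/(k+r+1)$ and $x_1=x_0-s\nabla f(x_0)$, the iteration is
$$x_{k+1}=x_k-s\nabla f(x_k)+\sigma_k(x_k-x_{k-1})-\sigma_k\beta s\big(\nabla f(x_k)-\nabla f(x_{k-1})\big).\tag{1}$$
Nesterov's method is $(r,\beta)=(2,1)$. For $r\ge2$, $\beta>1/2$ and $s\le c/L$, Theorem 4 of Fu and Tan gives, for $L$-smooth convex $f$ and large $k$,
$$f(x_k)-f^*\le\frac{CR^2}{s(k+1)^2},\qquad \min_{i\le k}\|\nabla f(x_i)\|^2\le\frac{CR^2}{s^2(k+1)^3}.\tag{2}$$
The high-resolution ODE of (1) is
$$\ddot X+\frac{r+1}{t}\dot X+\beta\sqrt s\,\nabla^2f(X)\dot X+\Big(1+\frac{(r+1)\sqrt s}{2t}\Big)\nabla f(X)=0.\tag{3}$$
Their Proposition 3 gives $f(X_t)-f^*=O(1/t^2)$ along each solution, for $r\ge2$, $\beta\ge0$ and convex $f\in C^2$ with a minimizer.

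### 2.2 Main results

Throughout, $r\ge2$ and $0\le\beta<1/2$.

**Theorem 1.** *Let $2<p\le3$. There are constants $C_0,C_1>0$ with the following property. For $s>0$ and an integer $m\ge1$, put*
$$\ell=\min\{1,\ sL,\ sM(R/m)^{p-2}\}.$$
*If $m\ell\ge C_0$, then there is an admissible pair with $f\in C^\infty(\mathbb R^6)$ for which the iterates of (1) satisfy*
$$f(x_k)-f^*\ge\frac{C_1R^2}{sm^2}\,e^{C_1\ell(k-m)}\qquad\text{for all }k\ge m.$$

If $p<3$, then $m\ell\to\infty$ as $m\to\infty$. Hence no stepsize, however small, is safe on the class.

If $p=3$, Theorem 1 requires $sMR\ge C_0$. The next result shows that at $r=2$ smaller stepsizes fail too.

**Theorem 2.** *Let $p=3$ and $r=2$. There are constants $N_0,C_1>0$ with the following property. If $N\ge N_0$, $sL\ge N^{-1/2}$ and $sMR\ge1/\log N$, then there is an admissible pair in dimension $O(\sqrt N)$ for which the iterates of (1) satisfy*
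$$f(x_N)-f^*\ge\frac{C_1R^2}{sN^2}\,N^{C_1\min\{1,\,sMR\}}.$$

Every fixed $s>0$ meets these hypotheses for large $N$. The function depends on $N$.

For the upper bound, define
$$\Sigma_N=\begin{cases}N^{3-p},&p<3,\\ \log(N+1),&p=3\text{ and }r=2,\\ 1,&\text{otherwise.}\end{cases}$$

**Theorem 3.** *Let $2<p\le4$. There is a constant $C_0>0$ such that, if*
$$0<s\le\frac{C_0}{L+MR^{p-2}\Sigma_N},$$
*then the first bound in (2) holds for every admissible pair and all $k\le N$. If $\beta>0$, so does the second.*

Let $\mathcal E_N(s)$ be the supremum of $f(x_N)-f^*$ over admissible pairs.

**Corollary 1.** *Let $2<p\le4$ and fix $L,M,R>0$.*

*(i) There is a stepsize $s>0$ with $\sup_NN^2\mathcal E_N(s)<\infty$ if and only if $p>3$, or $p=3$ and $r>2$. In these cases $\inf_s\mathcal E_N(s)$ has order $N^{-2}$.*

*(ii) In the other cases, for all $N$ beyond a threshold that may also depend on $MR^{p-2}/L$,*
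$$\inf_{s>0}\mathcal E_N(s)\asymp\begin{cases}MR^p/N^{p-1},&p<3,\\[2pt] MR^3\log N/N^2,&p=3\text{ and }r=2.\end{cases}$$

## 3 ODE comparison and Hamiltonian interpretation

On the function in Theorem 1, the ODE (3) converges at the accelerated rate while the algorithm diverges. The gap observed by Fu and Tan is therefore real, and the constant $1/2$ in their Theorem 4 cannot be lowered. Corollary 1 also separates $r=2$ from $r>2$, although the $O(1/t^2)$ bound for (3) holds in both cases.

The following heuristic explains the thresholds. It is not used in the proofs. In the Hamiltonian assisted gradient method of Fu and Tan, our range of $\beta$ gives the new and old gradients the relative weights $1/2+\beta$ and $1/2-\beta$. When the old gradient has positive weight, a step can create energy, provided that the curvature it crosses is concentrated near its start.

Smoothness limits this effect. Steps have length about $R/k$, so the relative gain per step is at most of order $sM(R/k)^{p-2}$. The friction beyond what the accelerated rate needs is of order $(r-2)/k$. For $p<3$ the gain eventually wins. For $p=3$ and $r=2$ there is no spare friction, and the gains add up to $sMR\log N$. For $p>3$ they are summable.

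## 4 Outlines of the constructions and the Lyapunov analysis

Replacing $f$ by $sR^{-2}f(R\,\cdot)$ replaces $(L,M)$ by $(sL,sMR^{p-2})$. In proving Theorems 1–3 we may thus take $s=R=1$. With $g_k=\nabla f(x_k)$, iteration (1) is equivalent to
$$u_{k+1}=\sigma_ku_k-\kappa_kg_k,\qquad x_{k+1}=x_k+u_{k+1}-\beta g_k,\qquad u_0=0,\tag{4}$$
where $\kappa_k=1-\beta+\beta\sigma_k\in[1/2,1]$.

### 4.1 Lower bounds

We prescribe a trajectory and then build a function that produces it.

**Step 1. Interpolating with a third-derivative bound.** We add an $\ell^1$ margin to the interpolation inequalities of Taylor et al. (2017). The margin permits a smoothing by convolution, as in Goujaud et al. (2023), that leaves the data unchanged. The derivative estimate is of the kind used in randomized smoothing (Duchi et al., 2012).

**Lemma 1.** *Let $(y_k,g_k,f_k)_{k\in I}$ be triples in $\mathbb R^n\times\mathbb R^n\times\mathbb R$. Let $\emptyset\ne J\subset I$ and $\Lambda,h>0$. Suppose that for $j\in J$ and $k\in I$,*
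$$B_{jk}:=f_k-f_j-\langle g_j,y_k-y_j\rangle\ge\frac{\|g_j-g_k\|^2}{2\Lambda}+h\|g_j-g_k\|_1.\tag{5}$$
*Then there is a convex $F\in C^\infty$ with $F(y_k)\le f_k$ for $k\in I$, and with $F(y_k)=f_k$ and $\nabla F(y_k)=g_k$ for $k\in J$. It satisfies $\|\nabla F\|\le\sup_J\|g_j\|$, $\|\nabla^2F\|\le\Lambda$ and $\|D^3F\|\le C\Lambda/h$, with $C$ absolute.*

**Step 2. Reaching a prescribed state from rest.** Four extra coordinates gather speed and pass part of it on through two collisions. One-sided links are also used to transfer motion by Ma and Zhang (2026).

**Lemma 2.** *There are constants $c_*>0$ and $C_*\ge1$ with the following property. Let $m,T$ be integers with $C_*\le T\le m/C_*$, and put $\bar v=c_*/m$. Let $F\in C^1(\mathbb R^n)$ be convex and minimized at $0$, with $\|\nabla F\|\le\bar v/T$ on the ball $\mathcal B=\{\|y\|\le C_*\bar vT\}$. Let $\|\bar y\|\le\bar vT$ and $\|\bar u\|\le\bar v$. Then there is a convex $C^\infty$ function $U(y,\xi)\ge0$ on $\mathbb R^n\times\mathbb R^4$, depending on $F$ only through $F|_{\mathcal B}$, such that:*

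*(i) $U(0,\xi^*)=0$ for some $\|\xi^*\|\le1$, and $\|\nabla_yU\|\le C_*\bar v/T$, $\|\nabla^2U\|\le C_*/T^2$, $\|D^3U\|\le C_*m/T^3$.*

*(ii) For $f=F+U$ and $x_0=0$, the $y$-components of $(x_m,u_m)$ are $(\bar y,\bar u)$.*

*(iii) Continue with any sequence $(y_k)_{k\ge m}$, and update the $\xi$-components by (4) with gradients $\nabla_\xi U(y_k,\xi_k)$. Then $\nabla U(y_k,\xi_k)=0$ before the first failure of*
$$\|y_k\|\le\bar v\,(T+\min\{k-m,m\}).\tag{6}$$

For Theorem 1, we apply these lemmas to an expanding planar spiral. It descends from the roots-of-unity cycles of Goujaud et al. (2023). Spirals are also used for constant parameters by Hernanz (2026) and Pasechnyuk-Vilensky and Takáč (2026).

**Step 3. Removing all other losses at $r=2$.** In Theorem 2 the gain can be arbitrarily small. We therefore make the data exactly homogeneous of degree one, so that the convexity inequality between $x_k$ and the origin has no slack. The trajectory follows a curve that keeps moving into fresh coordinates.

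**Lemma 3.** *There is a $C^\infty$ curve $\Gamma:\mathbb R\to\ell^2(\mathbb Z)$ with $\|\Gamma\|=\|\Gamma'\|=1$ such that:*

*(i) each coordinate has compact support, and for some $P>0$, $\Gamma(\theta+P)$ is $\Gamma(\theta)$ shifted by one coordinate;*

*(ii) $1+\langle\Gamma''(\theta),\Gamma(\theta')\rangle>0$ whenever $\theta\ne\theta'$.*

**Step 4. Gluing short arcs.** For homogeneous data, (5) leaves too little room to include the minimizer with the small $\Lambda$ that we need. We instead apply Lemma 1 to short arcs and join the results by a regularized maximum, a standard device in convex approximation (Azagra, 2013).

**Lemma 4.** *Let $F_1,\dots,F_n$ be convex and $C^3$, with $\|\nabla F_i\|\le G$, $\|\nabla^2F_i\|\le\Lambda$ and $\|D^3F_i\|\le M_0$. For $\tau>0$, the equation*
$$\sum_i(F_i(y)-F(y))_+^4=\tau^4$$
*defines a convex $C^3$ function $F$. Its gradient is the average of the $\nabla F_i$ with weights proportional to $(F_i-F)_+^3$. With $K=n^{1/3}G/\tau$,*
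$$\|\nabla^2F\|\le C(\Lambda+KG),\qquad\|D^3F\|\le M_0+CK(\Lambda+KG).$$

### 4.2 Upper bound

Take $x^*=0$ and $f^*=0$. Write $f_k=f(x_k)$, $d_k=x_{k+1}-x_k$, $G_k=\langle g_k,x_k\rangle-f_k$ and $z_k=rx_k+ku_k$.

**Step 1. Isolating a quadrature error.** We combine the auxiliary energy $\|z_k\|^2$ of Su et al. (2016) with the trapezoidal error
$$e_k=f_k-f_{k-1}-\tfrac12\langle g_{k-1}+g_k,d_{k-1}\rangle.$$
This error also governs the Verlet energy in Orvieto (2026). It vanishes on quadratics, where a heavy-ball method is known to attain $O(1/k^2)$ (Orvieto, 2023). Define $A_k=k^2+\big(\frac{3r+1}2-\beta\big)k$ and
$$E_n=\max_{k\le n+1}\|z_k\|^2+\max_{k\le n}(k+1)^2f_k+\sum_{k=0}^n\Big[(k+1)\big(G_k+(r-2)f_k\big)+\beta(k+1)^2\|g_k\|^2\Big].$$

**Lemma 5.** *There are constants $c,C_2>0$ such that, if $f$ is convex and $L$-smooth with $L\le c$ and $\|x_0\|\le1$, then*
$$E_n\le C_2\Big(1+\max_{0\le j\le n}\sum_{k=1}^jA_ke_k\Big).$$

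**Step 2. Summing the errors.** For $p\le3$ we bound each $e_k$ separately. For $p>3$ the leading parts of the $e_k$ nearly telescope.

## 5 Conclusion

For $0\le\beta<1/2$, the high-resolution ODE predicts the uniform rate of (1) on $\mathcal H^p_{L,M}$ exactly when $p>3$, or $p=3$ and $r>2$. In the other cases we have determined the order of the loss under the best constant stepsize. Our results do not cover varying stepsizes, other momentum sequences, or the boundary value $\beta=1/2$. It also remains open whether the logarithm at $r=2$ occurs in a fixed dimension.

---

# Supplementary Material

## I Technical details in Section 4.1

### I.1 Proof of Lemma 1

Put $l_j(z)=f_j+\langle g_j,z-y_j\rangle+\|g_j\|^2/(2\Lambda)$, and define
$$P=\sup_{j\in J}l_j,\qquad Q(y)=\min_z\Big\{P(z)+\frac\Lambda2\|y-z\|^2\Big\}.$$
Let $\|\xi\|_\infty\le h$ and $z=y_k+\xi-g_k/\Lambda$. By (5),
$$l_k(z)-l_j(z)=B_{jk}-\frac{\|g_j-g_k\|^2}{2\Lambda}+\langle g_k-g_j,\xi\rangle\ge0\qquad(j\in J).$$
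Thus $P$ is proper, and $Q(y_k+\xi)\le f_k+\langle g_k,\xi\rangle$. If $k\in J$, then $g_k\in\partial P(z)$, so $z$ attains the minimum and equality holds. The Moreau envelope $Q$ is convex and $\Lambda$-smooth, and its gradients lie in the closed convex hull of $\{g_j\}_{j\in J}$.

Let $\pi_1$ be an even probability density supported in $[-1,1]$ that is the square of a smooth function. Then $\mathcal I=\int\pi_1'^2/\pi_1<\infty$. Set $\pi(\xi)=\prod_ih^{-1}\pi_1(\xi_i/h)$ and $F=Q*\pi$. All claims except the last follow at once.

Under $\pi$, the coordinates of $\nabla\log\pi$ are independent, with mean zero and variance $\mathcal I/h^2$. Hence $\|\partial_a\pi\|_{L^1}\le\sqrt{\mathcal I}/h$ for every unit vector $a$. The last claim follows from $\partial_a\nabla^2F=\nabla^2Q*\partial_a\pi$. $\square$

### I.2 Proof of Lemma 2

Name the four extra coordinates $(\zeta_j,\xi_j)$, $j=1,2$. We take
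$$U=\sum_{j=1}^2\left[\Phi(2\zeta_j+\xi_j)+V^2\,W\Big(\frac{\xi_j-b_j+\varepsilon\langle a_j,y\rangle}{VT}\Big)\right],\qquad\varepsilon=\frac{\bar v}V,$$
where $a=(a_1,a_2)\in\mathbb R^{2n}$ and $\|a\|\le A$. We call the two kinds of terms ramps and walls. The constants are chosen in the order $A\ge1$, $c_*$, $C_*$. We use repeatedly that $\prod_{i\le k\le j}\sigma_k\ge c$ for $m/10\le i\le j\le2m$.

*The ramps.* First omit the walls. The function $\Phi$ will be smooth and convex, with $-m^{-2}\le\Phi'\le0$. Put $t=2\zeta_j+\xi_j$, and let $u^t$ be the same combination of the components of $u$. By (4),
$$0\le\sigma_ku^t_k\le u^t_{k+1}\le5(k+1)m^{-2},\qquad u^t_{k+1}\le t_{k+1}-t_k\le5(k+2)m^{-2}.$$
Let $\Phi'=-m^{-2}$ up to the value $t^\circ\le1/2$ reached at time $\lfloor m/4\rfloor$. Then $u^t\ge c/m$ at that time. After reducing $c$, this bound persists until time $m$, however $\Phi$ is continued. So by time $\lfloor m/2\rfloor$, $t$ has advanced by at least a further constant $c'\le1/2$.

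Let $\Phi'$ rise smoothly to $0$ on $[t^\circ,t^\circ+c']$, with $\Phi=0$ afterwards and $|\Phi''|,|\Phi'''|\le Cm^{-2}$. At time $m_0=m-3T$ the ramps are inactive. The $(\zeta_j,\xi_j)$-components of $u$ are then $(2V,V)$, which defines $V\asymp1/m$.

*The walls.* Let $b_1\ge0$ be the common value of the $\xi_j$ at time $m_0$, and let $b_2=b_1+VT$. Choose $W$ smooth and convex, zero on $(-\infty,0]$, and affine with positive slope for large arguments. Rescale its argument so that the solution of
$$\ddot X=-W'(X),\qquad X(0)=0,\quad\dot X(0)=1$$
returns to $0$ before time $1$. It returns with velocity $-1$. The pulse $\psi(t)=W'(X(t))$ is thus supported in $[0,1]$, with mass $2$ and some centroid $\bar t\in[0,1]$.

Until time $m_0$, the walls are inactive and $y$ rests at $0$. For $m_0\le k\le m$, use the variables
$$X_j=\frac{\xi_j-b_j}{VT},\qquad P_j=\frac{u^{\xi_j}}V,\qquad Y=\frac y{\bar vT},\qquad Z=\frac{u^y}{\bar v}.$$
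Write $W_j'=W'(X_j+\varepsilon^2\langle a_j,Y\rangle)$ and $H=\sum_ja_jW_j'+(T/\bar v)\nabla F(y)$. With the ramps inactive, (4) reads
$$P_j^+=\sigma_kP_j-\frac{\kappa_k}TW_j',\qquad X_j^+=X_j+\frac{P_j^+}T-\frac{\beta W_j'}{T^2},$$
$$Z^+=\sigma_kZ-\frac{\kappa_k}TH,\qquad Y^+=Y+\frac{Z^+}T-\frac{\beta H}{T^2}.$$
While $y\in\mathcal B$ we have $\|H\|\le CA$, and hence $\|Y\|\le CA$ during these $3T$ steps. For large $C_*$, induction shows that $y$ stays in $\mathcal B$.

The first pair of equations is a consistent scheme for $\ddot X=-W'(X)$ with step $1/T$. Put $\eta=1/T+T/m+\varepsilon^2A^2$. The discrete Gronwall inequality gives
$$(X_j,P_j)=(X,\dot X)\Big(\frac{k-m_0}T-j+1\Big)+O(\eta).$$
For small $\eta$, the combination $2\zeta_j+\xi_j$ therefore keeps increasing, so the ramps are indeed inactive.

*Hitting the target.* Let $S(a)$ be the value of $(Y,Z)$ at time $m$. Summing the second pair of equations gives
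$$S(a)=\mathcal Aa+O(1+\eta A),\qquad\mathcal Aa=-2\big((3-\bar t)a_1+(2-\bar t)a_2,\ a_1+a_2\big).$$
The map $\mathcal A$ has an inverse bounded independently of $n$. Put $\bar S=(\bar y/(\bar vT),\bar u/\bar v)$. The continuous map $a\mapsto a-\mathcal A^{-1}(S(a)-\bar S)$ sends the ball of radius $A$ into the ball of radius $C(1+\eta A)$.

Fix $A\ge2C$. Then take $c_*$ small and $C_*$ large, so that $\eta A\le1$ and $\varepsilon A\le1$. Brouwer's theorem gives $a$ with $S(a)=\bar S$. This proves (ii), using only $F|_{\mathcal B}$. The function $U$ vanishes at $y=0$, $\zeta_j=1/2$, $\xi_j=0$, and direct differentiation gives the bounds in (i).

*After time $m$.* For small $\eta$, at time $m$ we have $X_j\le-1/2$, $-3V/2\le u^{\xi_j}\le-V/2$ and $u^{\zeta_j}\ge3V/2$. While $\nabla U=0$, these velocities are only multiplied by the $\sigma_k$. So the ramps stay inactive, and
$$\xi_j-b_j\le-cV(T+\min\{k-m,m\}).$$
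Under (6), $|\varepsilon\langle a_j,y_k\rangle|\le\varepsilon^2AV(T+\min\{k-m,m\})$. For small $c_*$ the walls stay inactive too, which proves (iii). $\square$

### I.3 Proof of Lemma 3

Any smooth curve with $\|\Gamma\|=\|\Gamma'\|=1$ satisfies
$$\langle\Gamma'',\Gamma\rangle=-1,\qquad\langle\Gamma''',\Gamma\rangle=0,\qquad\langle\Gamma'''',\Gamma\rangle=-\langle\Gamma''',\Gamma'\rangle=\|\Gamma''\|^2\ge1.\tag{S1}$$
Take $\phi\in C_c^\infty(\mathbb R)$ with $\int\phi^2=\int\phi'^2=1$, and put $E_h(t)=(\sqrt h\,\phi(t-jh))_{j\in\mathbb Z}$. As $h\to0$, the Riemann sums $\langle E_h^{(a)}(t),E_h^{(b)}(t')\rangle$ converge uniformly to $\int\phi^{(a)}(z+t-t')\phi^{(b)}(z)\,dz$.

Let $\Gamma(\theta)$ be $E_h/\|E_h\|$ parametrized by arclength, with $t=t(\theta)$. Property (i) is clear. The norm and the speed of $E_h$ tend uniformly to $1$, and their derivatives to $0$. Hence $\Gamma^{(a)}(\theta)-E_h^{(a)}(t(\theta))\to0$ uniformly for each $a$.

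By (S1) and Taylor expansion in $\theta$, property (ii) holds for $0<|\theta-\theta'|\le c$, with $c$ independent of small $h$. For $|\theta-\theta'|\ge c$, the expression in (ii) differs by $o(1)$ from
$$\tfrac12\int\big(\phi'(z+t-t')-\phi'(z)\big)^2dz,$$
which is bounded away from zero. Any sufficiently small $h$ works. $\square$

### I.4 Proof of Lemma 4

The implicit function theorem shows that $F$ is well defined and $C^3$. Its epigraph $\{(y,t):\sum_i(F_i(y)-t)_+^4\le\tau^4\}$ is convex.

Restrict to a line parametrized with unit speed. Put $a_i=F_i-F$ and $S=\sum_i(a_i)_+^3$. Differentiating the defining equation three times gives
$$SF'=\sum(a_i)_+^3F_i',\qquad SF''=\sum\big[(a_i)_+^3F_i''+3(a_i)_+^2a_i'^2\big],$$
$$SF'''=\sum\big[(a_i)_+^3F_i'''+9(a_i)_+^2a_i'a_i''+6(a_i)_+a_i'^3\big].$$
Since $a_i\le\tau$, we have $S\ge\tau^3$. Hölder's inequality then gives $\sum(a_i)_+^2\le n^{1/3}S/\tau$ and $\sum(a_i)_+\le n^{2/3}S/\tau^2$. With $|a_i'|\le2G$, these yield the stated bounds along every line. This suffices, because a symmetric multilinear form on a Euclidean space attains its norm on the diagonal. $\square$

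## II Proofs of Theorems 1 and 2

Throughout this section, $\delta=(1/2-\beta)/4$ and $b=\beta+2\delta=1/2-2\delta$.

### II.1 Proof of Theorem 1

Choose $\omega=2\pi/K$, with $K$ an integer, so that $c_1\ell/4\le\omega^2\le c_1\ell$. By taking $c_1$ small and then $C_0$ large, we can make $\omega$ as small, and $m\omega^2$ as large, as any required constant. Put $\Lambda=4\omega^2/\delta$. Let $T=\lfloor c_2/\omega\rfloor$, where the small constant $c_2$ is fixed before $c_1$ and ensures $C_*\Lambda T^2\le1$. Set $\rho=\bar vT$.

**Step 1. The trajectory.** Identify $\mathbb R^2$ with $\mathbb C$. Put
$$\chi=e^{\delta\omega^2+\mathrm i\omega},\qquad y_k=\rho\chi^{k-m},\qquad\bar\lambda=\omega^2(1-\mathrm ib\omega).$$
Set $\lambda_{m-1}=\bar\lambda$, and for $k\ge m$ define $\lambda_k$ by
$$(1+\sigma_k\beta)\lambda_k-\sigma_k\beta\chi^{-1}\lambda_{k-1}=\sigma_k(1-\chi^{-1})-(\chi-1).$$
Then the points $y_k$, the gradients $\lambda_ky_k$ and the vectors $u_k=y_k-y_{k-1}+\beta\lambda_{k-1}y_{k-1}$ satisfy (4) for $k\ge m$.

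If $\lambda_k$ and $\lambda_{k-1}$ are replaced by $\bar\lambda$, both sides of the recursion equal $\omega^2-2\mathrm i\delta\omega^3+O(\omega^4+\omega/m)$. The recursion contracts by a factor of at most $1/3$. Hence
$$|\lambda_k-\bar\lambda|\le C(\omega^4+\omega/m)\le\delta^2\omega^3/4.$$

**Step 2. Interpolation.** Consider any vectors $g_k$, $k\ge m$, with
$$|g_k-\bar\lambda y_k|\le\delta^2\omega^3|y_k|/2.\tag{S2}$$
Put $f_k=\omega^2|y_k|^2/2$, and add the triple $(0,0,0)$. For two distinct data points, let $D=|y_k-y_j|$. Then
$$B_{jk}=\tfrac12\omega^2D^2+b\omega^3\langle\mathrm iy_j,y_k-y_j\rangle-\langle g_j-\bar\lambda y_j,y_k-y_j\rangle.$$
If the two points lie on a common ray from the origin, the middle term vanishes and $D\ge(1-e^{-2\pi\delta\omega})|y_j|$. Otherwise $D\ge|y_j|\sin\omega$. By symmetry, $D\ge\delta\omega\max\{|y_j|,|y_k|\}\ge\delta\omega\rho$ in all cases. Therefore
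$$B_{jk}\ge\Big(\frac12-\frac{b\omega}{\sin\omega}-\frac\delta2\Big)\omega^2D^2\ge\delta\omega^2D^2,\qquad|g_j-g_k|\le2\omega^2D.$$
So (5) holds with $J=I$ and $h=\delta^2\omega\rho/6$. Lemma 1 gives $F$, minimized at $0$, with $\|\nabla^2F\|\le\Lambda$ and $\|D^3F\|\le Cm\omega^2$.

**Step 3. Starting from rest.** First take $g_k=\lambda_ky_k$. On $\mathcal B$ we have $\|\nabla F\|\le\Lambda C_*\bar vT\le\bar v/T$. Also $|u_m|\le C\omega\rho\le\bar v$ for small $c_2$. Lemma 2 provides $U$ for the target $(y_m,u_m)$.

Continue the extra coordinates as in Lemma 2(iii), and put $q_k=\nabla_yU(y_k,\xi_k)$. Fix a constant $A\ge1$ with $C_*/T\le A\delta^2\omega/4$. Call $k$ *far* if $|y_k|>A\bar v/\omega^2$. For far $k$, Lemma 2(i) gives $|q_k|\le\delta^2\omega^3|y_k|/4$.

The other indices form an initial segment, and they satisfy (6). If $k-m\ge A/\omega^2$, this follows from $m\ge A/\omega^2$. Otherwise it follows from
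$$|y_k|-\rho\le\rho\,\delta\omega^2e^{\delta A}(k-m)\le\bar v(k-m).$$
Hence $q_k=0$ unless $k$ is far.

Now rebuild $F$ with $g_k=\lambda_ky_k-q_k$, which still satisfies (S2). We claim that $F|_{\mathcal B}$ is unchanged. In the notation of Section I.1, both versions of $P$ are nonnegative. In both versions, for far $j$ and $|z|\le2C_*\rho$,
$$l_j(z)\le-\tfrac\delta2\omega^2|y_j|^2+2\omega^2|y_j||z|<0,$$
because $|y_j|\ge\rho/\omega$. So the two versions of $P$ agree on that disc. Both are minimized at $0$, so their proximal maps do not increase the norm, and their envelopes agree on the disc too. Since $\sqrt2h\le C_*\rho$, the claim follows.

For $f=F+U$ with the rebuilt $F$, the $y$-component of $x_k$ is therefore $y_k$ for all $k\ge m$. Since $\omega\rho\asymp1/m$,
$$f(x_k)-f^*\ge F(y_k)\ge cm^{-2}e^{2\delta\omega^2(k-m)}.$$
Finally, $\|\nabla^2f\|\le C\omega^2$, and
$$\|\nabla^2f(x)-\nabla^2f(x')\|\le C\omega^2\min\{1,m\|x-x'\|\}\le C\omega^2m^{p-2}\|x-x'\|^{p-2}.$$
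Here $C$ does not depend on $c_1$, so the pair is admissible for small $c_1$. $\square$

### II.2 Proof of Theorem 2

Let $c_2$ and then $c_1$ be small constants, chosen in Step 5. Put
$$\epsilon=c_1\min\{1,M\},\qquad\alpha=\tfrac23\delta\epsilon,\qquad q=N^{1/100},\qquad m=\lceil N/q\rceil.$$
For real $t\in[m-1,N+1]$, define
$$\omega=\sqrt{\epsilon/t},\qquad\theta=2\sqrt{\epsilon t},\qquad v=\frac{c_2}t\Big(\frac tm\Big)^\alpha,\qquad\rho=\frac v\omega,\qquad w=\rho\,\Gamma(\theta).$$
Then $\dot\theta=\omega$, and $\omega,v,\rho$ are decreasing. Only $O(\sqrt N)$ coordinates of $w$ are ever nonzero, and we work in their span.

Put $\eta=1/(t\omega)=\omega/\epsilon$. Since $c_1/\log N\le\epsilon\le1$,
$$\omega\le\eta,\qquad1/t\le\eta^2,\qquad\eta^2=o(\omega),\qquad1/\epsilon\le q$$
for large $N$. All $o(\cdot)$ terms are uniform in $t$ and $M$. In Steps 1–3, the constants do not depend on $c_1$ or $c_2$. On a bounded range of $\theta$, each of $\omega,v,\rho$ varies by a factor $1+O(\eta)$.

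**Step 1. The trajectory.** Extend $\sigma_t$ and $\kappa_t$ to real $t$. For $t\in[m,N]$, define
$$u(t)=\frac{w(t)-w(t-1)}{1+\beta/\kappa_{t-1}-\beta\sigma_t/\kappa_t},\qquad y(t)=w(t)+\frac{\beta\sigma_t}{\kappa_t}u(t),\qquad g(t)=\frac{\sigma_tu(t)-u(t+1)}{\kappa_t},$$
using the same formula for $u(t+1)$. Substitution shows that their values $u_k,y_k,g_k$ at the integers satisfy (4).

By Lemma 3(i), every derivative of $\Gamma$ is bounded in $\ell^1$. Hence
$$w^{(n)}=\rho\omega^n\big(\Gamma^{(n)}(\theta)+O(\eta)\big)\quad\text{in }\ell^1.$$
The denominator of $u$ is a rational function of the form $1+O(1/t)$, and $\sigma_t=1-3/t+O(t^{-2})$. Taylor's formula gives
$$y=w+\beta\dot w+O(\rho\eta^2),\qquad g=-\ddot w-\frac3t\dot w+O(\rho\omega^2\eta^2).\tag{S3}$$
These estimates hold in $\ell^1$. They can be differentiated three times, each derivative multiplying the error bound by $\omega$.

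**Step 2. The convexity margin.** Define $f_k=\langle g_k,y_k\rangle$. Then $f_k=(1+o(1))v_k^2$ and $B_{jk}=\langle g_k-g_j,y_k\rangle$. With $\Delta=|\theta_j-\theta_k|$, we claim that
$$B_{jk}\ge c\,v_k^2\min\{1,\Delta^2\}\qquad(m\le j,k\le N).\tag{S4}$$

We have $\|w\|^2=\rho^2$ and $\|\dot w\|^2=v^2+\dot\rho^2$. Differentiating these identities gives
$$-\langle\dddot w,w\rangle=\frac{3(\alpha-1)v^2}t+O(\rho^2/t^3),\qquad-\frac3t\langle\ddot w,w\rangle=\frac{3v^2}t+O(\rho^2/t^3).$$
The terms $\mp3v^2/t$ cancel, and this is where $r=2$ is used. What remains is $3\alpha v^2/t=2\delta v^2\omega^2$. By (S1) and (S3),
$$\langle\dot g,y\rangle=v^2\omega^2\big(2\delta+\beta\|\Gamma''\|^2+o(1)\big),\qquad-\langle\ddot g,y\rangle=v^2\omega^2\big(\|\Gamma''\|^2+o(1)\big).$$
In the first formula, all omitted terms are $O(v^2\omega\eta^2)=o(v^2\omega^2)$.

Let $n=j-k\ne0$ and $\Delta\le1$. Expand $g$ about $k$, and use $\|\Gamma''\|\ge1$:
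$$B_{jk}\ge v_k^2\omega_k^2\|\Gamma''(\theta_k)\|^2\Big(\frac{n^2}2-b|n|-o(1)n^2-C\omega_k|n|^3\Big).$$
Because $n$ is an integer, $n^2/2-b|n|\ge2\delta n^2$. This proves (S4) when $\Delta$ is below a small constant.

For $\Delta$ above a large constant, $g_j$ and $y_k$ have disjoint supports, so $B_{jk}=f_k$. In between,
$$B_{jk}=v_k^2\big(1+\langle\Gamma''(\theta_j),\Gamma(\theta_k)\rangle+o(1)\big),$$
and (S4) follows from Lemma 3 and compactness.

**Step 3. Interpolating short arcs.** Choose a smooth $\varphi\ge0$, supported in $[-1,1]$, with $\sum_{i\in\mathbb Z}\varphi(\cdot-i)^4=1$. Put
$$\varphi_i(\theta)=\varphi(q\theta-i),\qquad J_i=\{k\in[m,N]:|q\theta_k-i|\le1\},\qquad\tau=v_N^2/q^3,\qquad f_*=v_N^2/4.$$
There are $O(q\sqrt N)$ nonempty sets $J_i$. Fix one, and let $\hat\omega,\hat v$ be the values of $\omega,v$ at one of its points. Define
$$f_{ik}=f_k+\tau\varphi_i(\theta_k)\quad(m\le k\le N),\qquad g_{ik}=g_k+\tau\varphi_i'(\theta_k)\frac{\Gamma'(\theta_k)}{\rho_k}\quad(k\in J_i).$$
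For each $k$, let $k'$ be the nearest element of $J_i$, and put $g_{ik}=g_{ik'}$. Add an index $*$ with the triple $(0,g_{ik'},f_*)$, where $k'$ is any element of $J_i$. We verify (5) for these data, with $J=J_i$. Denote its left side by $B^i_{jk}$.

For $k\ne*$ and $0<\Delta\le1$, we have $\eta\le Cq\Delta$. Integrating $\dot y=\rho\omega(\Gamma'+O(\eta))$ therefore gives
$$\langle\Gamma'(\theta_j),y_k-y_j\rangle/\rho_j=\theta_k-\theta_j+O(q\Delta^2).$$
For $\Delta>1$ the left side is $O(1)$, since distant supports are disjoint. Taylor's formula for $\varphi_i$ now gives $|B^i_{jk}-B_{jk}|\le C\tau q^2\min\{1,\Delta^2\}$. As $\tau q^2=o(v_N^2)$, the bound (S4) holds for $B^i_{jk}$ with a smaller $c$. Also,
$$B^i_{j*}=f_*+O(\tau q)\ge v_N^2/8.$$

For the right side of (5), put $\Delta'=|\theta_j-\theta_{k'}|$. Then $\Delta'\le2/q$, and $\Delta'\le\Delta$ if $k\ne*$. Either $\Delta'=0$ or $\Delta'\ge c\hat\omega$. Moreover,
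$$\|g_{ij}-g_{ik}\|_1\le C(\hat\omega\hat v+\tau q^2/\rho_j)\Delta'\le C\hat\omega\hat v\Delta'.$$
With $\Lambda=A\hat\omega^2$ and $h=\hat v/A$, the right side of (5) is thus at most $(C/A)\hat v^2\Delta'^2$.

If $k\ne*$ and $\Delta\le1$, then $\hat v\asymp v_k$. In all other cases we use $\hat v\Delta'\le2v_N$, which holds because $v_m/v_N\le q$. Hence (5) holds for a large constant $A$. Lemma 1 gives a convex $F_i$ with
$$\|\nabla F_i\|\le C\omega_mv_m,\qquad\|\nabla^2F_i\|\le C/m,\qquad\|D^3F_i\|\le C\hat\omega^2/\hat v\le C\epsilon/c_2.$$

**Step 4. Gluing.** Apply Lemma 4 to the $F_i$ together with the constant function $f_*+\tau$. This constant is below every $f_k$, and $(F_i(y_k)-f_k)_+=\tau\varphi_i(\theta_k)$ for every $i$. Since $\sum\varphi_i^4=1$ and $\sum\varphi_i^3\varphi_i'=0$, we obtain
$$F(y_k)=f_k,\qquad\nabla F(y_k)=g_k\qquad(m\le k\le N).$$
The constant function forces $F\ge f_*$. Since $F_i(0)\le f_*$ for every $i$, we have $F(0)=f_*$. So $F$ is minimized at $0$.

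From now on, constants may depend on $c_2$. In Lemma 4 we have $n\le Cq\sqrt N$, $G\le C(q/N)^{3/2}$ and $\tau\ge cq^{-3}N^{-2}$. Hence $K\le Cq^5N^{2/3}$, and
$$\|\nabla^2F\|\le Cq^7N^{-5/6}=o(N^{-1/2}),\qquad\|D^3F\|\le C\epsilon+Cq^{12}N^{-1/6}\le C\epsilon.$$

**Step 5. Starting from rest.** Take $T=\lceil1/\omega_m\rceil$, which lies in $[C_*,m/C_*]$ for large $N$. The quantities $\|y_k\|/T$, $\|u_m\|$ and $T\|\nabla F\|$ are all at most $Cc_2/m$, with $C$ independent of $c_2$. Fix $c_2$ so that this is at most $\bar v$.

Lemma 2 then applies with the target $(y_m,u_m)$, and (6) holds up to time $N$. For $f=F+U$, the $y$-component of $x_k$ equals $y_k$ for $m\le k\le N$.

The function $U$ adds at most $C/m$ to the Hessian bound and $Cm\omega_m^3=o(\epsilon)$ to the third-derivative bound. So the pair is admissible for small $c_1$ and $N\ge N_0$. Finally,
$$f(x_N)-f^*\ge f_N-f_*\ge\frac{v_N^2}2=\frac{c_2^2}{2N^2}\Big(\frac Nm\Big)^{2\alpha}\ge\frac{c\,N^{\alpha/50}}{N^2}.\qquad\square$$

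## III Technical details in Section 4.2

### III.1 Proof of Lemma 5

Write $E=E_n$ and $t_k=k+r+1-\beta$, and set $d_{-1}=g_{-1}=0$. From (4),
$$z_{k+1}=z_k-t_kg_k,\qquad(k+r+1)x_{k+1}=(k+1)(x_k-\beta g_k)+z_{k+1}.$$
Since $\|x_k-\beta g_k\|\le\|x_k\|$, induction gives $r\|x_k\|\le\sqrt E$ for $k\le n+1$.

Smoothness and convexity give $\|g_k\|^2\le2L\min\{f_k,G_k\}$ and $f_k\le L\|x_k\|^2/2$. Hence, for $k\le n$,
$$\|g_k\|\le\frac{C\sqrt{LE}}{k+1},\qquad\|d_k\|\le\frac{C\sqrt E}{k+1},\qquad f_k\le CE\min\{L,(k+1)^{-2}\}.\tag{S5}$$
Also $\sum_{k\le n}(k+1)\|g_k\|^2\le2LE$, and by (1),
$$\|d_k-d_{k-1}\|\le C\big(\|g_k\|+\|g_{k-1}\|+\sqrt E\,(k+1)^{-2}\big).\tag{S6}$$

Write $\approx$ for equality up to $O(\sqrt LE)$. The bounds above show that the sums over $k\le n$ of
$$f_k,\qquad\|g_k\|\|d_k\|,\qquad(k+1)\|g_k\|^2,\qquad(k+1)\|g_k\|\|d_k-d_{k-1}\|$$
are all $\approx0$. So are $(n+1)f_n$ and $(n+1)^2\|g_n\|\|d_n\|$.

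Put $D=\sum_{k\le n}(k+1)^2\|g_k\|^2$. Summation by parts, (S5) and (S6) give
$$\sum_{k=1}^nk^2\langle g_k-g_{k-1},d_{k-1}\rangle=\sum_{k=0}^n\langle g_k,k^2d_{k-1}-(k+1)^2d_k\rangle+(n+1)^2\langle g_n,d_n\rangle\le C(D+E).$$
By cocoercivity and $\beta D\le E$,
$$\beta\sum_{k=1}^nk^2\|g_k-g_{k-1}\|^2\le CLE.\tag{S7}$$

Now
$$\tfrac12\|z_0\|^2-\tfrac12\|z_{n+1}\|^2=\sum_{k=0}^n\frac{t_k}2\langle g_k,z_k+z_{k+1}\rangle,$$
where
$$z_k+z_{k+1}=2rx_k+\big[kd_{k-1}+(k+r+1)d_k\big]+\beta\big[kg_{k-1}+(k+1)g_k\big].$$
We treat the three contributions in turn. The first is at least $r\sum(k+1)(f_k+G_k)$.

For the second, note that $kt_k-A_k=O(k)$ and $t_k(2k+r+1)-A_k-A_{k+1}=O(1)$. So this contribution is
$$\approx\tfrac12\sum_{k=0}^n\langle g_k,A_kd_{k-1}+A_{k+1}d_k\rangle\approx\sum_{k=1}^nA_k(f_k-f_{k-1}-e_k)\approx(n+1)^2f_n-2\sum_{k=0}^n(k+1)f_k-\sum_{k=1}^nA_ke_k.$$

The third is $\approx\frac\beta2\sum k^2\langle g_k,g_{k-1}+g_k\rangle$. Since $\langle g_k,g_{k-1}+g_k\rangle\ge\|g_k\|^2-\frac14\|g_k-g_{k-1}\|^2$, (S7) shows that it is at least $\beta D/2-C\sqrt LE$.

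Altogether,
$$\tfrac12\|z_{n+1}\|^2+(n+1)^2f_n+\sum_{k=0}^n(k+1)\big(rG_k+(r-2)f_k\big)+\frac\beta2D\le\frac{r^2}2+C\sqrt LE+\sum_{k=1}^nA_ke_k.$$
Apply this at every index $j\le n$, use $E_j\le E_n$, and absorb $C\sqrt LE_n$ for small $L$. $\square$

### III.2 Proof of Theorem 3

The hypothesis reads $L+M\Sigma_N\le C_0$. We claim that, for small $C_0$,
$$E_N\le2C_2\quad\Longrightarrow\quad\sum_{k=1}^nA_ke_k\le\tfrac12\quad\text{for all }n\le N.\tag{S8}$$
By Lemma 5, $E_N$ then never equals $2C_2$ when $\|x_0\|\le1$. It is continuous in $x_0$ and vanishes at $x_0=0$. Hence $E_N<2C_2$, which gives both bounds in the theorem.

To prove (S8), assume $E_N\le2C_2$. We have
$$e_k=\int_0^1\Big(\frac12-t\Big)\nabla^2f(x_{k-1}+td_{k-1})[d_{k-1},d_{k-1}]\,dt.\tag{S9}$$

**Case 1: $p<3$, or $p=3$ and $r=2$.** By (S9), $|e_k|\le M\|d_{k-1}\|^p$. Hence, by (S5),
$$\sum A_k|e_k|\le CM\sum_{k\le N}k^{2-p}\le CM\Sigma_N.$$

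**Case 2: $p=3$ and $r>2$.** Since $z_{k+1}=rx_{k+1}+(k+1)(d_k+\beta g_k)$,
$$\langle z_{k+1},x_{k+1}\rangle-\langle z_k,x_k\rangle\ge\frac r2\big(\|x_{k+1}\|^2-\|x_k\|^2\big)+\frac{k+1}2\big(\|d_k\|^2-\|g_k\|^2\big)-t_k(f_k+G_k).$$
For $r>2$, $E_N$ controls $\sum t_k(f_k+G_k)$. Summing therefore gives $\sum(k+1)\|d_k\|^2\le C$. By (S5),
$$\sum A_k|e_k|\le CM\sum k\|d_{k-1}\|^2\le CM.$$

**Case 3: $p>3$.** Comparing Hessians at unit distance gives $\|D^3f\|\le L+M\le1$. Put $H_k=\nabla^2f(x_k)$. By (S9),
$$e_k=-\tfrac1{12}(H_k-H_{k-1})[d_{k-1},d_{k-1}]+O(Mk^{-p}).$$
The remainders contribute $O(M)$ to the sum. Sum the main terms by parts, using $H_k\succeq0$ and $A_k\ge\sigma_k^2A_{k+1}$. This gives
$$12\sum_{k=1}^nA_ke_k\le C(L+M)+\sum_{k=1}^{n-1}A_{k+1}\big\langle d_k-\sigma_kd_{k-1},\,H_k(d_k+\sigma_kd_{k-1})\big\rangle.$$
Here $d_k-\sigma_kd_{k-1}=-g_k-\sigma_k\beta(g_k-g_{k-1})$.

Expand $g_{k\pm1}$ about $x_k$ to second order:
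$$g_{k+1}-g_{k-1}=H_k(d_k+d_{k-1})+\tfrac12D^3f(x_k)[d_k+d_{k-1},d_k-d_{k-1}]+O(k^{1-p}).$$
Also $\|H_kd_{k-1}\|\le\|g_k\|+\|g_{k-1}\|+Ck^{-2}$. With (S5), (S6) and $p\le4$, it follows that
$$H_k(d_k+\sigma_kd_{k-1})=g_{k+1}-g_{k-1}+O\big(k^{-1}(\|g_k\|+\|g_{k-1}\|)+k^{1-p}\big).$$
The error term contributes at most $C\sum(k+1)\|g_k\|^2+C\sqrt L\sum k^{2-p}=O(\sqrt L)$.

The sum $\sum A_{k+1}\langle g_k,g_{k+1}-g_{k-1}\rangle$ is $O(L)$ by summation by parts. The remaining sum, which carries the factor $\beta$, is $O(L)$ by (S7). Thus $\sum A_ke_k\le C(\sqrt L+M)$.

In each case, (S8) holds for small $C_0$. $\square$

## IV Proof of Corollary 1

Take $R=1$ and keep $s$ general. We first record two bounds from the quadratics $f=\lambda x^2/2$ with $x_0=1$.

If $s\lambda\le1/(6N^2)$, induction in (4) gives $|x_k-1|\le s\lambda k(k+2)\le1/2$ for $k\le N$. Hence
$$\mathcal E_N(s)\ge c\min\{L,1/(sN^2)\}.\tag{S10}$$
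If $sL\ge4$, take $\lambda=L$. Induction in (1) gives $|x_{k+1}|\ge(sL-1-2\sigma_k)|x_k|\ge|x_k|$, so $\mathcal E_N(s)\ge L/2$. Together, these bounds give $\inf_s\mathcal E_N(s)\ge cL/N^2$.

Part (i) now follows from Theorems 1–3. The upper bounds in (ii) follow from Theorem 3 once $M\Sigma_N\ge L$.

For the lower bounds in (ii), take $N$ so large that $MN^{2-p}\le L$. By the bound for large stepsizes, we may assume $sL<4$. Put $a=sMN^{3-p}$ and $m=\lceil N/2\rceil$. Then $\ell\ge a/(4N)$, so Theorem 1 gives
$$\mathcal E_N(s)\ge\frac{c\,e^{ca}}{sN^2}=\frac{cM}{N^{p-1}}\cdot\frac{e^{ca}}a\qquad\text{whenever }a\ge C.\tag{S11}$$

If $p<3$, use (S11) for $a\ge C$ and (S10) for $a<C$. Both give $\mathcal E_N(s)\ge cM/N^{p-1}$.

If $p=3$ and $r=2$, use (S10) for $a\le1/\log N$ and (S11) for $a\ge\log N$. Both give $\mathcal E_N(s)\ge cM\log N/N^2$. In the remaining range, $sL=aL/M\ge N^{-1/2}$ for large $N$, and Theorem 2 gives
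$$\mathcal E_N(s)\ge\frac{cM}{N^2}\cdot\frac{N^{c\min\{1,a\}}}a\ge\frac{c'M\log N}{N^2}.\qquad\square$$
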